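# Wagering for the Right to Decide: Truthful and Unanimous Choice under Private Beliefs and Arbitrary Risk Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract**

A principal chooses, for a group of agents, a lottery over outcomes that may depend on an uncertain state. Each agent privately knows his belief, his ranking of the outcomes, and his attitude to risk. States and outcomes are finite in number, there are at least three outcomes, beliefs have full support, and rankings are strict but otherwise unrestricted. I characterize the measurable mechanisms that are incentive compatible in dominant strategies and respect unanimity. Outside a null set of belief profiles, each of them hands out lottery tickets whose prize is the right to pick the outcome. Winning chances depend only on the reported beliefs and the state, and each agent's chance is the negative of a proper scoring rule in every other agent's report. With one state, this is the random dictatorship theorem of Gibbard and Hylland. If the mechanism is anonymous and continuously differentiable in beliefs, the chances are the competitive scores of Kilgour and Gerchak. For a binary event, without smoothness, they are almost everywhere an average of trades at posted prices.

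## 1 Introduction

A proper scoring rule obtains honest probabilities from a risk-neutral agent. When the attitude to risk is unknown, the usual remedy is to pay the score in lottery tickets for a fixed prize (Roth and Malouf, 1979; Allen, 1987; Karni, 2009; Hossain and Okui, 2013). Lambert (2011) asks what else can be done. He considers one agent, paid in money, who assesses a binary event. A scheme is truthful for all stochastically monotone preferences exactly when the chance of exceeding each payment level is a proper scoring rule. Fixed-prize tickets are the only solutions among regular schemes that randomize over two payments. Once that restriction is lifted, there are many others.

This paper studies the same question for a group whose members are rewarded by a common decision. A committee, for example, must agree today on what will be done in each of several contingencies. Its members disagree about which outcome is best, how likely the contingencies are, and how much risk is acceptable. The principal may ask about all three. She may offer compromises, insure the cautious, and let members who disagree bet against each other. I require that truthful reporting be a dominant strategy, and that an outcome which everybody ranks first be chosen.

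In this setting lottery tickets turn out to be the only method. Suppose there are finitely many states and outcomes, at least three outcomes, and that every full-support belief and every injective utility function is possible. Then, outside a null set of belief profiles, a measurable mechanism with the two properties draws one agent and implements his favorite outcome. Agents affect their chances of being drawn only by wagering on the state. Nothing they say about risk, or about outcomes other than their favorite, is used. No restriction is placed on the lotteries or on the part of their preferences that agents report.

The closest results are in social choice. Without uncertainty about a state, Gibbard (1977) shows that truthful and unanimous mechanisms that use rankings are random dictatorships. Hylland (1980) extends this to mechanisms that use cardinal utilities; see also Dutta et al. (2007) and Nandeibam (2013). Bahel and Sprumont (2020) introduce private beliefs but allow no randomization. They show that each state must be assigned to an agent whose favorite is then chosen, and they describe the possible assignment rules. Panda and Pramanik (2026) study obvious strategy-proofness in that deterministic model. To my knowledge, no characterization was available when lotteries and private beliefs are both present, as they are in the framework of Anscombe and Aumann (1963).

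The result cannot be obtained by fixing beliefs and applying the earlier theorems. When beliefs are known and different, the random dictatorship theorem is false, as an example in Section 3 shows. My proof is self-contained. From the literature on Hylland's theorem it borrows the use of agents who are nearly indifferent between outcomes. From the theory of scoring rules it takes the fact that expected scores determine state-by-state scores almost everywhere. That fact lets one pass from one agent's view of a prospect to another's.

I then determine the form of the wagers in two cases. For anonymous mechanisms that are continuously differentiable in beliefs, they are the competitive scoring rules of Kilgour and Gerchak (2004), which Lambert et al. (2008) generalized and axiomatized. Witkowski et al. (2023) already use such scores as the probabilities of winning a forecasting contest; what is new here is that they are necessary. For a binary event, all admissible wagers are, almost everywhere, averages of trades at posted prices.

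Section 2 sets out the model. Section 3 gives the characterization, and Section 4 treats the two special cases. The proofs are in the Appendix.

## 2 Setup

There is a finite set of states $\Omega$, a finite set of outcomes $X$ with $|X|\ge 3$, and a set of agents $N=\{1,\dots,n\}$ with $n\geq 2$. A belief is an element of $P$, the set of strictly positive probability vectors on $\Omega$. Null sets and measurability refer to Lebesgue measure. If $\Omega$ has one element, $P$ is a point of mass one.

### 2.1 Scoring Rules and Wagers

A scoring rule $S:P\to\mathbb R^\Omega$ is *proper* if $q\cdot S(q)\ge q\cdot S(q')$ for all $q,q'$. It is *strictly proper* if equality requires $q=q'$.

A *wagering rule* is a list of measurable functions $w_1,\dots,w_n:P^n\to[0,1]^\Omega$ that sum to one in every state. It divides one unit among the agents according to their reports $p=(p_1,\dots,p_n)$ and the state. I call the rule *competitive* if, for all $i\ne j$ and all $p_{-i}$,

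$$q\mapsto -w_j(q,p_{-i})\quad\text{is a proper scoring rule.}$$

By reporting honestly, an agent thus minimizes the expected share of each rival, and therefore maximizes his own.

### 2.2 Acts and Preferences

An *act* $f$ assigns a lottery over $X$ to every state. Write $f_x\in[0,1]^\Omega$ for the state-by-state probabilities of outcome $x$. The act that gives $x$ for sure is $\delta_x$. For $z\in\mathbb R^\Omega$, the array $z\delta_x$ has $x$-component $z$ and all other components zero. An agent with belief $q$ reduces $f$ to the lottery $f^q=(q\cdot f_x)_{x\in X}$.

A *risk preference* is a real function $V$ on lotteries that is strictly increasing in first order stochastic dominance with respect to some strict ranking of $X$. The best outcome in that ranking is its *top*, $\tau(V)$. An agent of type $(V,q)$ values $f$ at $V(f^q)$.

Let $\mathcal U$ be the set of injective functions $u:X\to\mathbb R$, viewed as expected utility preferences. For any $u\in\mathbb R^X$, put $u(f)=\sum_x u(x)f_x\in\mathbb R^\Omega$, so that expected utility is $q\cdot u(f)$. The principal knows only that risk preferences lie in a class $\mathcal V$ containing $\mathcal U$. This may be $\mathcal U$ itself, the class of all risk preferences, or anything in between.

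### 2.3 Mechanisms

A *mechanism* assigns an act $F(V,p)$ to each $V\in\mathcal V^n$ and $p\in P^n$, and is measurable in $p$ for each $V$. It is *incentive compatible* if

$$V_i\big(F(V,p)^{p_i}\big)\ \ge\ V_i\big(F(V_i',V_{-i},q,p_{-i})^{p_i}\big)$$

for all $i$, $V$, $p$ and all misreports $(V_i',q)$. It is *unanimous* if $F(V,p)=\delta_x$ whenever every agent has top $x$.

Given incentive compatibility, unanimity only asks that every $\delta_x$ be chosen at some profile. Indeed, start from such a profile and move the agents one at a time to types with top $x$. Each can keep $\delta_x$ by repeating his old report, so the act never changes.

## 3 Incentive Compatible Mechanisms

The *wagering dictatorship* of a wagering rule $w$ is the mechanism

$$F^w(V,p)=\sum_{i\in N}w_i(p)\,\delta_{\tau(V_i)}.$$

In state $\omega$, it gives agent $i$ the right to decide with probability $w_i(p)(\omega)$.

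**Theorem 1**

*(i) If $w$ is competitive, then $F^w$ is incentive compatible and unanimous.*

*Conversely, let $F$ be incentive compatible and unanimous.*

*(ii) There are a competitive wagering rule $w$ and a null set $Z\subset P^n$ such that $F(V,p)=F^w(V,p)$ for all $V\in\mathcal V^n$ and all $p\notin Z$.*

*(iii) If $F$ is continuous in beliefs, $Z$ can be taken empty.*

*(iv) At every $u\in\mathcal U^n$ and every $p\in P^n$, an outcome that is nobody's top has probability zero in every state.*

With one state, $w$ is a constant vector and $Z$ is empty, which is Hylland's theorem. With two or more states, beliefs can be elicited in full. If every $-w_j$, $j\neq i$, is strictly proper in $i$'s report, then $i$ strictly loses by misreporting his belief whenever the tops are not all equal. Section 4.1 gives such a rule. Risk attitudes, in contrast, play no role outside $Z$. A safe outcome that everyone finds almost ideal, but nobody ranks first, is not chosen.

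For $n\ge3$, it is not enough that each agent maximize his own expected share. Take a strictly proper $S$ with small values, and let $w_1=w_2=\frac13+S(p_1)$ and $w_3=\frac13-2S(p_1)$. Each share is proper in its owner's report. Yet agent 1 lies if he likes the top of agent 3 and sufficiently dislikes that of agent 2. Competitiveness rules this out. It is a relative of the normality axiom of Lambert et al. (2008), and here it is derived from incentives.

The null set is needed because of ties. With two agents and two states, let agent 1 decide in the state he finds more likely, and agent 2 in the other. When agent 1 finds the states equally likely, the choice may depend on his risk preference in any way.

Finally, the privacy of beliefs is essential. Take two agents and three outcomes, and suppose it is known that they give an event $E$ probabilities $2/3$ and $1/3$. Let $\ell_i$ put weight $1/3$ on each of three items: agent $i$'s top, the other agent's top, and $i$'s favorite among the other's two best outcomes. Choose

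$$2\ell_1-\ell_2\ \text{ on }E,\qquad 2\ell_2-\ell_1\ \text{ on }E^c .$$

If the tops agree, this act gives the common top for sure. If they differ, each $\ell_i$ gives each top weight $1/3$ or $2/3$. It gives the third outcome weight $1/3$ if both agents rank it second, and zero otherwise. So the act is well defined. Agent $i$ reduces it to $\ell_i$, which no misreported ranking improves. The mechanism is therefore truthful and unanimous, and it selects a compromise with probability $1/3$.

## 4 Implications for Common Methods

Theorem 1 reduces the design problem to the choice of a competitive wagering rule. This section relates those rules to two familiar procedures.

### 4.1 Competitive Scores

A mechanism is *anonymous* if permuting the agents' types leaves the act unchanged.

**Theorem 2** *Let $F$ be continuously differentiable in beliefs. Then $F$ is incentive compatible and unanimous if and only if $F=F^w$ for a wagering rule of the form*

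$$w_j(p)=e_j+\sum_{i\ne j}\big[S_{ji}(p_j)-S_{ij}(p_i)\big],\tag{1}$$

*where $e_j\in\mathbb R^\Omega$ and the $S_{ij}$ are proper scoring rules. Such an $F$ is anonymous if and only if, for one proper scoring rule $S$,*

$$w_j(p)=\frac1n+S(p_j)-\frac1{n-1}\sum_{i\ne j}S(p_i).\tag{2}$$

In (1), each agent receives a proper score from each of the others, paid in chances to decide. Formula (2) is the rule of Kilgour and Gerchak (2004). Any strictly proper $S$ with values in $[0,1/n]^\Omega$, such as a rescaled quadratic score, gives nonnegative shares and the strict incentives described above. Barberà et al. (1998) obtain a similar separability for twice continuously differentiable cardinal voting rules.

### 4.2 Posted Prices

Now let $\Omega=\{E,E^c\}$, and identify a belief with the probability of $E$. Consider a security that pays one unit on $E$. At price $\theta$, the agents who wish to buy it are $A_\theta(p)=\{i:p_i>\theta\}$.

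A *rationing scheme* gives agent $j$ a net purchase $z_j(\theta,A)$ when the price is $\theta$ and the set of buyers is $A\subseteq N$. It is bounded and Borel measurable in $\theta$, and satisfies

$$\sum_j z_j(\theta,A)=0,\qquad z_j(\theta,A\cup\{i\})\le z_j(\theta,A)\quad(i\ne j).$$

Thus the market clears, and a new buyer weakly reduces everyone else's purchase.

**Theorem 3** *For a binary event, every competitive wagering rule is almost everywhere of the form*

$$w_j(p)(\omega)=e_j(\omega)+\int_{(0,1)}\big(\mathbf 1\{\omega=E\}-\theta\big)\,z_j\big(\theta,A_\theta(p)\big)\,\nu(d\theta),\tag{3}$$

*where $e_j\in\mathbb R^\Omega$, $\nu$ is a finite measure and $z$ is a rationing scheme. Conversely, every wagering rule given by (3) is competitive.*

Theorems 1 and 3 together list, up to a null set, all incentive compatible and unanimous mechanisms for a binary event. Formula (3) is a many-agent form of the representation of Schervish (1989). It also parallels the posted-price theorem of Hagerty and Rogerson (1987) for bilateral trade. Unlike (1), it allows bets that take place only if several agents consent.

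## Appendix

### Proof of Theorem 1

For (i), unanimity is clear. Let agent $i$ have belief $p_i$ and top $a$. When he is truthful, he assigns to $x\ne a$ the probability $\sum_{j\ne i:\,\tau(V_j)=x}p_i\cdot w_j(p)$. After any other report each term is at least as large, and his own share may be added to the sum. So the truthful lottery equals or stochastically dominates the other one.

The converse uses four lemmas and the following conventions. Through Step 5, preferences lie in $\mathcal U$, and $F(u)$ denotes the function $p\mapsto F(u,p)$. Functions of $p$ that agree almost everywhere are identified, except where $p$ is explicitly fixed. Limits of bounded sequences of such functions are weak\* limits in $L^\infty$ along one fixed free ultrafilter on the positive integers. They always exist, and they agree with almost everywhere limits when those exist. Limits of act-valued functions are act-valued.

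For bounded measurable $s,t:P^n\to\mathbb R^\Omega$, write

- $s\ge_i t$ if $p_i\cdot s(p)\ge p_i\cdot t(p)$ for almost all $p$, and define $=_i$ likewise;
- $s\succeq_i t$ if $p_i\cdot s(p)\ge p_i\cdot t(q,p_{-i})$ for almost all $(p,q)$.

Both relations are preserved by sums, positive multiples and limits. Also, $s'\ge_i s\succeq_i t$ implies $s'\succeq_i t$. Call $s$ *$i$-proper* if $s\succeq_i s$.

**Lemma 1** *If $s\succeq_i t$, then $s\ge_i t$. If also $t\succeq_i s$, then $s=t$. In particular, two $i$-proper functions with $s=_it$ are equal.*

**Proof.** Let $\Gamma_t(p)=\operatorname{ess\,sup}_q\,p_i\cdot t(q,p_{-i})$. This function is convex and Lipschitz in $p_i$, and $s\succeq_it$ says that $p_i\cdot s\ge\Gamma_t$ almost everywhere. Given $p_{-i}$, almost every $q$ satisfies $r\cdot t(q,p_{-i})\le\Gamma_t(r,p_{-i})$ for all $r$ in a countable dense set, and hence for all $r\in P$. Taking $r=q$ gives $p_i\cdot t\le\Gamma_t$ almost everywhere, and the first claim follows.

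If both relations hold, then $\Gamma_t\le p_i\cdot s\le\Gamma_s\le p_i\cdot t\le\Gamma_t$ almost everywhere. So for almost all $p$, the functions $r\mapsto r\cdot s(p)$ and $r\mapsto r\cdot t(p)$ support the same convex function at $p_i$. They coincide wherever it is differentiable, which is almost everywhere. ∎

Let $H$ assign an act-valued function $H(u)$ to each $u\in\mathcal U$. Call an act-valued function $g$ an *option* for $i$ if $u(H(u))\succeq_i u(g)$ for all $u\in\mathcal U$. Call $H$ a *menu* for $i$ if each $H(u')$ is an option. Thus $F(\cdot,u_{-i})$ is a menu for $i$. Limits of options are options, and limits of menus are menus. A menu has the *corner* $f$ at $b$ if $H(u)=f$ for all $u$ with top $b$.

**Lemma 2** *Let $H$ be a menu for $i$ with corner $f$ at $b$.*

*(a) For every option $g$ and every $x\ne b$, we have $g_x\ge_i f_x$. If $g_x=_if_x$, then $g_x=f_x$.*

*(b) Let $a,b,c$ be distinct, and let $H$ also have a corner $f'$ at $c$. Suppose some option $g$ satisfies $g_b=_if'_b$ and $g_x=_if_x$ for all $x\notin\{a,b\}$. Then, for every $u$ with top $a$, we have $H(u)_b=f'_b$ and $H(u)_x=f_x$ for all $x\notin\{a,b\}$.*

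**Proof.** (a) Let $u$ tend to $-\mathbf 1_x$ through utilities with top $b$. This gives $-f_x\succeq_i-g_x$ for every option $g$, including $f$ itself. If $g_x=_if_x$, it follows that $-g_x\succeq_i-f_x$ as well. Apply Lemma 1.

(b) By (a), applied at both corners, $H(u)_x\ge_ig_x$ for all $x\ne a$. Since $a$ is the top of $u$ and $u(H(u))\ge_iu(g)$, each of these relations holds with $=_i$. Apply (a) again. ∎

**Lemma 3** *Let $H$ be a menu for $i$, and let $u,u'$ rank $a$ and $b$ in the same way. If $H(u)-H(u')=z(\delta_a-\delta_b)$, then $z=0$.*

**Proof.** The two incentive constraints give $z=_i0$. Hence $u(H(u'))=_iu(H(u))\succeq_iu(H(u))$. Also $u(H(u))\succeq_iu(H(u'))$. By Lemma 1, $u(H(u))=u(H(u'))$, so $z=0$. ∎

For the last lemma, let $B$ be a set of agents with utilities $u_j$ that have top $b$, and let $c\ne b$. Define $u_j^\varepsilon$ by raising the utility of $c$ to

$$u_j^\varepsilon(c)=u_j(b)-\varepsilon\kappa_j,\qquad \kappa_j=u_j(b)-u_j(c),$$

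and leaving the other values unchanged. Here $\varepsilon\in(0,1]$ avoids the finitely many values that create a tie, and $u_j^1=u_j$. Write $|f_x|=\sum_\omega f_x(\omega)$ and $\rho(f)=\sum_{x\notin\{b,c\}}|f_x|$.

**Lemma 4** *Fix $p$, and let $f^\varepsilon=F(u_{N\setminus B},u_B^\varepsilon,p)$. There is a constant $C$, independent of $\varepsilon$ and $u_{N\setminus B}$, such that*

$$|f^1_c|\le C|f^\varepsilon_c|,\qquad \rho(f^\varepsilon)\le C\rho(f^1).$$

*If all agents outside $B$ have top $c$, then also $\rho(f^\varepsilon)\le C\varepsilon$.*

**Proof.** Agent $j\in B$ with utility $u_j^\varepsilon$ minimizes $h_j(f)+\varepsilon\kappa_j\,p_j\cdot f_c$, where

$$h_j(f)=\sum_{x\notin\{b,c\}}(u_j(b)-u_j(x))\,p_j\cdot f_x .$$

Because $p_j$ has full support, $h_j(f)$ lies between two fixed positive multiples of $\rho(f)$. The same is true of $p_j\cdot f_c$ and $|f_c|$.

Hold the other agents fixed, and let $f$ and $f'$ be the acts chosen at $u_j^\varepsilon$ and $u_j^1$, with $\varepsilon<1$. Adding the two incentive constraints gives $p_j\cdot f'_c\le p_j\cdot f_c$. The constraint of $u_j^\varepsilon$ then gives $h_j(f)\le h_j(f')$. Changing the members of $B$ one at a time proves the first two bounds.

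If $f''$ is the act chosen when $j$ reports a utility with top $c$, then $h_j(f)\le h_j(f'')+\varepsilon\kappa_j$. Start from a profile where everyone has top $c$, so that $\rho=0$. Changing the members of $B$ to $u_j^\varepsilon$ one at a time proves the third bound. ∎

We turn to the main argument. Fix an outcome $b$, and call an agent a *dissenter* if his top is not $b$. We construct functions $w_i$ such that $F(u)$ equals

$$R(u):=\delta_b+\sum_{i:\,\tau(u_i)\neq b} w_i\,(\delta_{\tau(u_i)}-\delta_b)\tag{4}$$

for every $u\in\mathcal U^n$. Write $R(a,u_{-i})$ for its value when $i$ has top $a$.

The proof is by induction on the number $k$ of dissenters. The case $k=0$ is unanimity. Fix a set $D$ of $k\ge1$ agents, and put $B=N\setminus D$ and $w_D=\sum_{i\in D}w_i$. In Steps 1–5 the members of $B$ have top $b$. By the induction hypothesis, $F=R$ whenever some member of $D$ also has top $b$. When $D=\{i\}$, the function $w_i$ is arbitrary until it is chosen in Step 3.

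**Step 1. An almost indifferent dissenter.** Let $i\in D$ and $a\ne b$. Fix $v\in\mathbb R^X$ with $v(a)=v(b)=0$ and with distinct values below $-1$ elsewhere. For $\lambda\ge1$, the utility $v^\lambda=\lambda v-\mathbf 1_b$ is injective and has top $a$. Let $L^{i,a}(u_{-i})$ be the limit of $F(v^\lambda,u_{-i})$ over integers $\lambda$. It is an option for $i$, and as a function of $u_j$ it is a menu for each $j\ne i$.

We claim that there is a function $\gamma^{i,a}$, independent of $u_{-i}$, such that

$$L^{i,a}(u_{-i})=R(a,u_{-i})+\begin{cases}\gamma^{i,a}(\delta_a-\delta_b)&\text{if all of }D\setminus\{i\}\text{ prefer }a\text{ to }b,\\ 0&\text{otherwise.}\end{cases}\tag{5}$$

Write $L$ for $L^{i,a}$. Agent $i$'s menu has the corner $R(b,u_{-i})$ at $b$. Since $v^\lambda/\lambda\to v$, we have $v(L)\ge_iv(R(b,u_{-i}))$. As $v$ vanishes on $\{a,b\}$ and is negative elsewhere, Lemma 2(a) forces $L_x=R(b,u_{-i})_x$ for $x\notin\{a,b\}$. Hence

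$$L(u_{-i})=R(a,u_{-i})+z(u_{-i})(\delta_a-\delta_b)$$

for some $z(u_{-i})$. By Lemma 3, $z$ is unchanged when some $j\ne i$ changes his utility but keeps his top and his ranking of $a$ and $b$. In particular, $z$ does not depend on $u_B$.

Now let $j\in D\setminus\{i\}$ change his top from $d$ to $d'$, still preferring the same element $y$ of $\{a,b\}$. Let $L$ and $L'$ be the values before and after the change. The function $\bar u=\mathbf 1_{\{d,d',y\}}$ satisfies $\bar u(a)\ne\bar u(b)$. It is a limit of utilities with top $d$, and also of utilities with top $d'$, all of which rank $a$ and $b$ in the given way. Therefore $\bar u(L)\succeq_j\bar u(L')$ and $\bar u(L')\succeq_j\bar u(L)$, and the two are equal by Lemma 1.

The same argument applies to $R(b,u_{-i})$, which is a menu for $j$ by the induction hypothesis. Subtracting, $(\bar u(a)-\bar u(b))(w_i+z)$ is unchanged, and so is $z$.

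Thus $z$ depends only on which members of $D\setminus\{i\}$ prefer $a$ to $b$. If one of them prefers $b$, we may give him top $b$, and then $z=0$ by the induction hypothesis. This proves (5).

**Step 2. Almost indifferent supporters of $b$.** Fix $u_B$ and $c\ne b$. Let $G^c(u_D)$ be the limit of $F(u_D,u_B^\varepsilon)$ along a fixed sequence $\varepsilon\to0$. It is a menu for each member of $D$, and it equals $R$ when one of them has top $b$. Because (5) does not depend on $\varepsilon$, each $L^{i,a}$ remains an option for $i$ in $G^c$.

Suppose all members of $D$ have top $c$. By Lemma 4, $G^c$ uses only $b$ and $c$. By Lemma 3, it does not depend on their utilities. So

$$G^c=\delta_b+W^c(\delta_c-\delta_b),\tag{6}$$

where $W^c$ is $i$-proper for each $i\in D$. We claim that

$$W^c=_iw_D+\gamma^{i,c}\qquad(i\in D).\tag{7}$$

This says that, in $i$'s eyes, the limits of Steps 1 and 2 agree.

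To prove it, fix utilities with top $c$ for $D\setminus\{i\}$, and take $v^\lambda$ as in Step 1 with $a=c$. For fixed $p$, let $f$ be the act chosen when $i$ reports $v^\lambda$ and $B$ reports $u_B^\varepsilon$. Put

$$\pi(\lambda,\varepsilon)=-p_i\cdot v(f)\ge0,\qquad\beta(\lambda,\varepsilon)=p_i\cdot f_b .$$

By incentive compatibility, the loss $\lambda\pi+\beta$ is a minimum of affine functions of $\lambda\in[1,\infty)$, with supergradient $\pi$. So $\pi$ is nonincreasing in $\lambda$, and increments of the loss are integrals of $\pi$.

For almost all $p$ the loss is at most one, for $\varepsilon=1$ and for every $\varepsilon$ in the sequence. Indeed, by reporting top $b$, agent $i$ obtains an act that uses only $b$ and $c$. Hence $\pi(\cdot,\varepsilon)$ is integrable and, being monotone, satisfies $\lambda\pi\to0$. It follows that

$$\lim_{\lambda\to\infty}\beta(\lambda,\varepsilon)=\beta(1,\varepsilon)+\pi(1,\varepsilon)+\int_1^\infty\pi(\lambda,\varepsilon)\,d\lambda .\tag{8}$$

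By (5), the left side is almost everywhere $1-p_i\cdot(w_D+\gamma^{i,c})$, whatever $\varepsilon$ is. By Lemma 4, $\pi(\lambda,\varepsilon)\le C'\min\{\varepsilon,\pi(\lambda,1)\}$, with $C'$ independent of $\lambda$ and $\varepsilon$. By dominated convergence, the last two terms of (8) vanish as $\varepsilon\to0$. The limit of $\beta(1,\varepsilon)$ is $1-p_i\cdot W^c$ by (6). This proves (7).

**Step 3. Shares add up.** Let $a,b,c$ be distinct and $i\in D$. Give the other members of $D$ top $c$. Then $i$'s menu in $G^c$ has a corner at $b$, and it has the corner (6) at $c$. Lemma 2(a) at the latter corner gives

$$L^{i,a}_b\ge_i1-W^c.\tag{9}$$

If the others prefer $a$ to $b$, then (5), (7) and (9) give $W^c\ge_iW^a$. Exchanging $a$ and $c$ gives $W^a=_iW^c$, so $W^a=W^c$ by Lemma 1. Call the common value $W$. By (7) and Lemma 1, it does not depend on $u_B$. Setting $\gamma=W-w_D$, we have

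$$\gamma^{i,a}=_i\gamma\qquad(i\in D,\ a\ne b).$$

We show that $\gamma=0$. If $D=\{i\}$, we obtain this by choosing $w_i=W$; a change in $w_i$ is absorbed by $\gamma^{i,a}$ in (5).

Let $k\ge2$. Applying (9) when the others prefer $b$ to $a$ gives $\gamma\ge_i0$, for every $i\in D$. Next take a profile $u$ in which $i$ has top $a$, the rest of $D$ have top $c$, and all of $D$ rank $b$ last. Lemma 2(b), with $g=L^{i,a}$, gives

$$G^c(u_D)=R(u)+\gamma(\delta_a-\delta_b).$$

By (5), an agent $j\in D\setminus\{i\}$ has the option $R(u)+\gamma^{j,c}(\delta_c-\delta_b)$. Since he prefers $c$ to $a$, this forces $0\ge_j\gamma$. So $\gamma=_j0$, that is,

$$W-\sum_{l\in D\setminus\{j\}}w_l=_jw_j.$$

By the case $k=1$, the act chosen when $l$ alone dissents, with top $a$, is $\delta_b+w_l(\delta_a-\delta_b)$. Hence $w_j$ is $j$-proper, and so is $-w_l$ for each $l\ne j$. Both sides of the last display are therefore $j$-proper, and Lemma 1 gives $\gamma=0$.

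We have established two facts. First, $G^c=R$ when all of $D$ have top $c$. Second, in all cases of (5),

$$L^{i,a}(u_{-i})_x=_iR(a,u_{-i})_x\qquad(x\in X).\tag{10}$$

**Step 4. From a common top to arbitrary tops.** Let $c\ne b$, and let $H$ be either $G^c$ or $F(\cdot,u_B)$. Suppose $H=R$ when all of $D$ have top $c$. We show that $H=R$ for all $u_D$, by induction on the number of members of $D$ whose top is not $c$.

If one of them has top $b$, there is nothing to prove. Otherwise, choose $i\in D$ with top $a\notin\{b,c\}$. His menu has the corners $R(b,u_{-i})$ and $R(c,u_{-i})$. By (10), the option $L^{i,a}$ meets the hypothesis of Lemma 2(b). That lemma gives $H(u_D)=R(a,u_{-i})$.

**Step 5. Back to $F$.** Steps 3 and 4 give $G^c=R$ for every $c\ne b$. Let all of $D$ have top $a\neq b$, and let $c\notin\{a,b\}$. The nonnegative functions $F_c(u_D,u_B^\varepsilon)$ have limit $R_c=0$. So a subsequence tends to zero in $L^1$, and a further subsequence does so almost everywhere. The first bound of Lemma 4 then gives $F_c(u_D,u_B)=0$.

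Thus $F(u_D,u_B)=\delta_b+W'(\delta_a-\delta_b)$. By Lemma 3, $W'$ is the same for all $u_D$ with common top $a$. Taking $u_i=v^\lambda$ for some $i\in D$ and using (10) gives $W'=_iw_D=W$. Both $W'$ and $W$ are $i$-proper, so they are equal. Step 4, with $a$ in place of $c$, now applies to $F(\cdot,u_B)$. This completes the induction and proves (4).

Unanimity at an outcome other than $b$ gives $\sum_iw_i=1$. Hence, for each $u\in\mathcal U^n$, we have $F(u)=\sum_iw_i\delta_{\tau(u_i)}$ almost everywhere.

**Step 6. A competitive version of $w$.** From here on, functions are defined pointwise. Fix $a\neq b$ and, for each $j$, a profile $u^{(j)}$ at which $j$ alone dissents, with top $a$. Take $w_j(p)=F_a(u^{(j)},p)$. Outside a null set, the $w_j$ sum to one and each $F(u^{(j)},p)$ uses only $a$ and $b$. If $p$ and $p'$ lie outside this set and differ only in coordinate $i\ne j$, then incentive compatibility gives

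$$p_i\cdot w_j(p)\le p_i\cdot w_j(p').\tag{11}$$

Replace $w(p)$ by the ultrafilter limit of its averages over the balls of radius $1/m$ around $p$. By Lebesgue's differentiation theorem, this changes $w$ only on a null set. The new functions are nonnegative and sum to one everywhere. For any $p,p'$ that differ only in coordinate $i$, the old functions satisfy (11) at $p+\eta,\ p'+\eta$ for almost all small $\eta$. Averaging and taking the limit shows that the new rule is competitive.

**Step 7. All risk preferences, and one null set.** We show by induction on $i$ that there is a null set $Z_i$ outside which $F=F^w$ whenever $V_1,\dots,V_i\in\mathcal V$ and the remaining agents have rational-valued utilities in $\mathcal U$. The case $i=0$ holds because there are countably many such profiles.

Given $Z_{i-1}$, form $Z_i$ by adding two null sets. The first consists of the $p$ for which $\{q:(q,p_{-i})\in Z_{i-1}\}$ is not null. The second consists of the $p$ for which one of the concave functions $q\mapsto q\cdot w_j(q,p_{-i})$, $j\ne i$, is not differentiable at $p_i$.

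Let $p\notin Z_i$, let $V$ be a profile of the stated kind, and put $g=F(V,p)$ and $a=\tau(V_i)$. For $x\ne a$, let

$$r_x(q)=\sum_{j\ne i:\ \tau(V_j)=x}w_j(q,p_{-i}).$$

For almost every $q$, each type $(u,q)$ with $u$ rational-valued receives the act prescribed by $F^w$, and weakly prefers it to $g$. Letting $u\to-\mathbf 1_x$ with top $a$ gives $q\cdot g_x\ge q\cdot r_x(q)$. The right side is concave, hence continuous, so the inequality holds for all $q\in P$.

At $q=p_i$ it must be an equality for every $x\ne a$. Otherwise type $(V_i,p_i)$ would obtain a stochastically dominant lottery by reporting a rational-valued utility with top $a$. Thus $q\mapsto q\cdot g_x$ and $q\mapsto q\cdot r_x(p_i)$ support the same concave function at a point of differentiability. Hence $g_x=r_x(p_i)$ for all $x\ne a$, which means $g=F^w(V,p)$. Taking $Z=Z_n$ proves (ii).

If $F$ is continuous in beliefs, then so is the rule defined at the start of Step 6, and averaging leaves it unchanged. The equality $F=F^w$ extends to all $p$, which proves (iii).

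**Step 8. Part (iv).** Fix a list of tops and an outcome $x$ not on it. Let $Q$ be the set of $p$ such that $F_x(u,p)=0$ for all $u\in\mathcal U^n$ with these tops. Its complement is null by (ii). It suffices to show that $Q$ is closed in each coordinate separately. Fubini's theorem, applied one coordinate at a time, then gives $Q=P^n$.

Fix such a $u$, an agent $i$, and $p_{-i}$. Let $\sigma(u_i,q)$ be $i$'s expected utility when he truthfully reports $(u_i,q)$. It is a supremum of uniformly Lipschitz functions of $q$, so it is continuous in $q$. Let $u_i'=u_i+\eta\mathbf 1_x$, with $\eta>0$ small enough to preserve the ranking.

If $(q,p_{-i})\in Q$, then $\sigma(u_i',q)\le\sigma(u_i,q)$, because type $u_i$ can imitate $u_i'$. This inequality persists at any limit $p_i\in P$ of such beliefs. But $\sigma(u_i',p_i)\ge\sigma(u_i,p_i)+\eta\,p_i\cdot F_x(u,p)$. Hence $F_x(u,p)=0$. ∎

### Proof of Theorem 2

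A wagering rule of the form (1) is competitive, and (2) gives an anonymous mechanism. Conversely, Theorem 1(iii) gives $F=F^w$ with $w$ competitive. Each $w_j$ is a component of $F$ at a fixed utility profile, so it is continuously differentiable.

Fix $j$. Extend $T=w_j$ to positive vectors $p_1,\dots,p_n$ so that it is homogeneous of degree zero in each. Write $\partial_{i\alpha}$ for the derivative in $p_i(\alpha)$. For every $i$, either $T$ or $-T$ is proper in $p_i$, so $p_i\cdot\partial_{i\alpha}T=0$. Hence $T$ is the gradient of $p_i\cdot T$ with respect to $p_i$, and $\partial_{i\alpha}T_\omega=\partial_{i\omega}T_\alpha$.

For $i\ne l$, using this symmetry once for each agent gives $\partial_{i\alpha}\partial_{l\beta}T_\omega=\partial_{i\omega}\partial_{l\alpha}T_\beta$ as distributions. By Euler's identity,

$$\sum_\alpha p_l(\alpha)\,\partial_{i\alpha}\big(\partial_{l\beta}T_\omega\big)=\partial_{i\omega}\Big(\sum_\alpha p_l(\alpha)\,\partial_{l\alpha}T_\beta\Big)=0 .$$

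So the continuous function $\partial_{l\beta}T_\omega$ is unchanged when $p_i$ is replaced by $p_i+\lambda p_l$ with $\lambda>0$. By homogeneity, we may equally replace $p_i$ by $p_l+p_i/\lambda$, and by continuity we may replace it by $p_l$. Doing this for each $i\ne l$ shows that $\partial_{l\beta}T$ depends only on $p_l$.

It follows that $w_j(p)=\sum_lT_{jl}(p_l)$ for some functions $T_{jl}$. For $i\ne j$, the rule $S_{ij}=-T_{ji}$ is proper because $w$ is competitive. Since the shares sum to one, $T_{jj}-\sum_{i\ne j}S_{ji}$ is constant. This gives (1).

Normalize the $S_{ij}$ to vanish at a common belief, adjusting the $e_j$. If $F$ is anonymous, permuting the reports permutes the shares. Then every $e_j$ equals $1/n$ and all the $S_{ij}$ coincide, which gives (2). ∎

### Proof of Theorem 3

Under (3), agent $i$'s expectation of $w_j$ is a constant plus the integral of $(p_i-\theta)z_j$. For $j\ne i$, the integrand is minimized by being a buyer exactly when $\theta<p_i$. So the rule is competitive.

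Conversely, let $w$ be competitive and fix $j$. Put $f=w_j(\cdot)(E)-w_j(\cdot)(E^c)$ and $g=w_j(\cdot)(E^c)$. As a function of $p_i$, the expectation $g+p_if$ has supporting slope $f$. It is convex if $i=j$ and concave otherwise. So the distribution $m_i=\partial_if$ is a finite signed measure of constant sign on $(0,1)^n$, nonpositive for $i\ne j$, and $\partial_ig=-p_im_i$. Equality of the mixed derivatives of $f$, and of those of $g$, gives

$$\partial_lm_i=\partial_im_l,\qquad(p_i-p_l)\,\partial_lm_i=0\qquad(l\ne i).\tag{12}$$

The second identity says that $\int\varphi\,dm_i=\int(p_i-p_l)\,\partial_l\varphi\,dm_i$ for every test function $\varphi$. Take $\varphi=\psi\cdot\chi((p_i-p_l)/\eta)$, where $\psi$ and $\chi$ are test functions and $\chi(0)=1$. As $\eta\to0$, the integrand on the right is bounded and tends to zero at every point. Hence $m_i$ gives no mass to $\{p_i=p_l\}$.

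For $A\subseteq N\setminus\{i\}$, consider the open convex region where $p_l>p_i$ for $l\in A$ and $p_l<p_i$ for all other $l\ne i$. On this region $\partial_lm_i=0$ for every $l\ne i$. So there

$$m_i=\mu_{i,A}(dp_i)\,dp_{-i}$$

for a signed measure $\mu_{i,A}$ on $(0,1)$. Its total variation is at most two. To see this, place the coordinates in $A$ near one and the others near zero, and recall that $f$ is monotone in $p_i$ with $|f|\le1$.

Now apply the first identity of (12) to a test function. Integrate first over $p_l$ on the left, and over $p_i$ on the right. Only the boundary terms at $p_i=p_l$ remain, and they give

$$\mu_{i,A\cup\{l\}}-\mu_{i,A}=\mu_{l,A\cup\{i\}}-\mu_{l,A}\qquad(A\subseteq N\setminus\{i,l\}).$$

So the sum of these measures along a chain of sets from $\varnothing$ to $A$ does not depend on the order in which agents are added. Call this sum $\nu^j_A$. Then $\nu^j_{A\cup\{i\}}-\nu^j_A=\mu_{i,A}$.

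The functions

$$\sum_A\int\mathbf 1\{A_\theta(p)=A\}\,d\nu^j_A(\theta)\quad\text{and}\quad-\sum_A\int\theta\,\mathbf 1\{A_\theta(p)=A\}\,d\nu^j_A(\theta)$$

have $i$th partial derivatives $m_i$ and $-p_im_i$. Almost everywhere, they therefore differ from $f$ and $g$ by constants.

Let $\nu=\sum_{j,A}|\nu_A^j|$, and let $z_j(\cdot,A)$ be the density of $\nu_A^j$ with respect to $\nu$. This gives (3). The construction of $\nu^j_A$ is linear in $w_j$, and $\sum_jw_j$ is constant, so $\sum_jz_j=0$. For $i\ne j$, the sign of $\mu_{i,A}$ gives $z_j(\theta,A\cup\{i\})\le z_j(\theta,A)$. These relations hold $\nu$-almost everywhere, and setting $z=0$ on the exceptional set makes $z$ a rationing scheme. ∎
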